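\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A Short Proof that Budget-feasible Maximum Nash Social Welfare\\ is Almost Envy-free}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Wu, Li and Gan (IJCAI 2021) studied the allocation of indivisible goods to agents with additive valuations and budget constraints.
They proved that maximizing the Nash social welfare gives a Pareto optimal allocation that is $1/4$-approximately envy-free up to one good (EF1), and that the ratio is at least $1/2-5/\kappa^{1/4}$ if no item costs more than a $1/\kappa$ fraction of any budget.
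We derive both ratios from one elementary lemma, using the usual tie-breaking rule when the maximum welfare is zero.
For large budgets, the proof needs no classification of items, no fractional partition and no rounding.
It also gives a better ratio, at least $1/2-1/(2\sqrt{\kappa})$, which we show to be optimal up to an additive $O(1/\kappa)$.
\end{abstract}

\section{Introduction}

A rule for dividing goods should treat the agents fairly without wasting value.
Maximizing the \emph{Nash social welfare} (NSW), the product of the agents' values, does well on both counts.
For indivisible goods and additive valuations, Caragiannis et al.~\cite{CKM} proved that a Max-NSW allocation is Pareto optimal (PO) and envy-free up to one good (EF1).

Wu, Li and Gan~\cite{WLG} asked how much of this survives when items have costs and each agent must stay within a budget.
They showed that a Max-NSW allocation is $1/4$-EF1, and that the guarantee tends to $1/2$ as the items become cheap relative to the budgets.
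Both constants are tight.
Their proof of the first result is short, but the second takes a separate argument of several pages.

\subsection{Our Results}

We give one short argument for both results.
Valuations are additive throughout the main text.
If every allocation has NSW zero, we follow the standard convention of first maximizing the number of agents with positive value (Definition~\ref{def:nsw}).

\medskip
\noindent{\bf Main Result 1} (Theorem 3.1 of \cite{WLG}){\bf .}
\emph{Under arbitrary budgets, every Max-NSW allocation is PO and $\frac14$-EF1.}

\medskip
\noindent{\bf Main Result 2} (strengthening Theorem 4.2 of \cite{WLG}){\bf .}
\emph{If the budgets are positive and no item costs more than a $1/\kappa$ fraction of any budget, then every Max-NSW allocation is $\alpha_\kappa$-EF1, where}
\[
\alpha_\kappa=\frac{1}{1+(1+1/\sqrt\kappa)^2}\ \ge\ \frac12-\frac{1}{2\sqrt\kappa}.
\]

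The earlier ratio $\frac12-5\kappa^{-1/4}$ exceeds $1/4$ only for $\kappa>160{,}000$.
In comparison, $\alpha_2>1/4$ and $\alpha_{100}>0.45$.
Example~\ref{ex:tight} shows that $\alpha_\kappa$ is within $O(1/\kappa)$ of the best possible guarantee.

\paragraph{Technical Novelty.}
As in \cite{WLG}, an envious agent takes a set $Y$ from another agent and discards some of her own items to make room.
Three quantities matter: the value of $Y$ to each of the two agents, and its cost.
To control all three, the large-budget proof in \cite{WLG} separates heavy items from light ones and treats the heavy ones by single-item transfers.
It then cuts the light ones into fractional parts of equal cost and equal value, each with at most four split items, and rounds these parts.

Our observation is that cost needs no separate control.
After scaling, what the agent gains from $Y$ is at least its \emph{value minus its cost}, less an error of $1/\kappa$ that is paid once, whatever the size of $Y$.
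Value minus cost is a single additive function.
So only two additive functions remain, and $Y$ can be taken to be a prefix of one list of the items (Lemma~\ref{lem:key}).
This replaces all the steps just listed.
The same lemma gives the ratio $1/4$ when the agent discards her entire bundle.

\subsection{Related Work}

The closest work is \cite{WLG}, from which we take the model, the two theorems and the form of the reallocation.
Our estimate of the value lost in making room is the usual greedy knapsack estimate.
It appears as Lemma~4.5 there, and we reprove it in a few lines.
All comparisons and statement numbers refer to the arXiv version of \cite{WLG}; we have not been able to consult the same authors' later journal article~\cite{WLG25}.

Lemma~\ref{lem:key} extends the argument of Caragiannis et al.~\cite{CKM}, who transfer one item with a favorable ratio of gain to loss.
Their EF1 bound is the case $r=0$ of the lemma.
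Under matroid constraints, Cookson, Ebadian and Shah~\cite{CES} and Wang, Chen and Nong~\cite{WCN} showed that Max-NSW allocations are $1/2$-EF1.
Both papers contain swap arguments that weigh an item by its value minus the value of the item it displaces.
Our weight is an analogue of theirs for budgets, where one-for-one swaps need not be feasible.
The paper \cite{WCN} also extends the ratio $1/4$ to independence systems.

For identical valuations and large budgets, Gan, Li and Wu~\cite{GLW} obtained the ratio $1-4\kappa^{-1/4}$.
For general additive valuations, Garbea, Gkatzelis and Tan~\cite{GGT} showed that budgets can make exact EF1 incompatible with PO.
If PO is not required, budget-feasible allocations that are EF1, also towards the unallocated items, exist~\cite{BKSS} and can be found in polynomial time~\cite{HMZ,LT}.

\section{Preliminaries}

Let $N=\{1,\dots,n\}$ be the agents and $M$ a finite set of items.
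Item $j$ has cost $c_j\ge0$, and $c(S)=\sum_{j\in S}c_j$.
Agent $i$ has a budget $B_i\ge 0$ and a nonnegative additive valuation $v_i$.
An \emph{allocation} $\mathbf X=(X_1,\dots,X_n)$ consists of disjoint subsets of $M$ with $c(X_i)\le B_i$ for all $i$.
Items may be left unallocated.
We abbreviate $S\cup\{g\}$ and $S\setminus\{g\}$ to $S+g$ and $S-g$.

\begin{definition}[Max-NSW]\label{def:nsw}
An allocation is \emph{Max-NSW} if it maximizes the number of agents with positive value and, subject to this, the product of the positive values.
\end{definition}

If some allocation has positive NSW, this just means maximizing $\prod_i v_i(X_i)$, as in \cite{WLG}.
Otherwise a tie-breaking rule is necessary, since every allocation maximizes that product, and we use the standard one~\cite{CKM,CES}.

\begin{definition}[EF1]
An allocation $\mathbf X$ is \emph{$\alpha$-EF1} if, for all distinct agents $i,k$ and every nonempty $T\subseteq X_k$ with $c(T)\le B_i$, some $g\in T$ satisfies $v_i(X_i)\ge\alpha\cdot v_i(T-g)$.
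\end{definition}

\begin{definition}[PO]
An allocation is \emph{PO} if no allocation gives every agent at least as much value and some agent more.
\end{definition}

We use the following folklore fact twice. Prefixes of a list include the empty set and the whole list.

\begin{observation}\label{obs:order}
Let $f,h$ be real-valued additive functions on a finite set $S$, with $f(S)\ge h(S)$.
Then $S$ can be ordered so that $f(P)\ge h(P)$ for every prefix $P$.
\end{observation}

\begin{proof}
List the items on which $f\ge h$ first. The partial sums of $f-h$ rise from $0$ and then fall to $f(S)-h(S)\ge0$.
\end{proof}

\section{Every Max-NSW Allocation is PO and $\frac14$-EF1}

\begin{theorem}\label{thm:quarter}
Every Max-NSW allocation is PO and $\frac14$-EF1.
\end{theorem}

The constant is tight by Example~3.2 of \cite{WLG}.
This theorem and its large-budget counterpart both rest on the next lemma, which we prove at the end of the section.

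\begin{lemma}\label{lem:key}
Let $r\ge0$, and let $v,w$ be real-valued additive functions on a nonempty finite set $T$, with $v(T)\le1$. If
\[
\bigl(1-r^2+w(Y)\bigr)\bigl(1-v(Y)\bigr)\le1\qquad\text{for all }Y\subseteq T,
\]
then $w(T-g)\le(1+r)^2$ for some $g\in T$.
\end{lemma}

\subsection{Common Setup}\label{sec:setup}

Let $\mathbf X$ be a Max-NSW allocation.
It is PO, because a Pareto improvement would either enlarge the set of agents with positive value, or keep this set and increase its product.

Fix two agents, say $1$ and $2$, and a nonempty $T\subseteq X_2$ with $c(T)\le B_1$.
If either agent has value zero, then some $g\in T$ satisfies the exact EF1 condition $v_1(T-g)\le v_1(X_1)$:
\begin{itemize}
\item If $v_2(X_2)=0$, agent $1$ can take $T$ in place of $X_1$ without hurting anyone, so $v_1(T)\le v_1(X_1)$ by PO.
\item If $v_1(X_1)=0<v_2(X_2)$, let $g$ be agent $2$'s favorite item in $T$. Her value stays positive if agent $1$ takes $T-g$ in place of $X_1$. The number of agents with positive value cannot grow, so $v_1(T-g)=0$.
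\end{itemize}

We may therefore assume that both values are positive, and scale the valuations so that $v_1(X_1)=v_2(X_2)=1$.
Let agent $1$ take a set $Y\subseteq T$ from agent $2$ and keep only a set $Z\subseteq X_1$ of her own items.
If she can afford this, the product of the two agents' values cannot increase. That is,
\begin{equation}\label{eq:exchange}
\bigl(v_1(Z)+v_1(Y)\bigr)\bigl(1-v_2(Y)\bigr)\le1
\qquad\text{whenever } c(Z)+c(Y)\le B_1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:quarter}]
We have already shown PO. Every $Y\subseteq T$ satisfies \eqref{eq:exchange} with $Z=\emptyset$.
Lemma~\ref{lem:key} with $r=1$, $w=v_1$ and $v=v_2$ gives $g\in T$ with $v_1(T-g)\le4=4\,v_1(X_1)$.
\end{proof}

\paragraph{Remark.}
Wu, Li and Gan also extend Theorem~\ref{thm:quarter} to sub-additive valuations.
Lemma~\ref{lem:key} uses additivity, so we prove that extension separately in Appendix~\ref{app:sub}.

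\subsection{Proof of Lemma~\ref{lem:key}}

\begin{proof}
Suppose that $w(T-g)>(1+r)^2$ for all $g\in T$.
Then $w$ is positive on some item, and hence $w(T)>(1+r)^2$ as well.
Since $v(T)\le 1$, Observation~\ref{obs:order} orders $T$ so that $v(P)\le w(P)/w(T)$ for every prefix $P$.
Let $Y$ be the shortest prefix with $w(Y)>r+r^2$, and let $g$ be its last item.
Put $p=w(Y)$ and $q=w(T\setminus Y)$. Then
\[
q=w(T-g)-w(Y-g)>(1+r)^2-(r+r^2)=1+r .
\]
Thus $p-r^2>r$ and $q-1>r$, while $1-v(Y)\ge q/(p+q)$. It follows that
\[
\bigl(1-r^2+w(Y)\bigr)\bigl(1-v(Y)\bigr)
\ \ge\ \frac{(1-r^2+p)\,q}{p+q}
\ =\ 1+\frac{(p-r^2)(q-1)-r^2}{p+q}\ >\ 1,
\]
contrary to the hypothesis.
\end{proof}

\section{A Sharper Ratio with Large Budgets}

When items are cheap, agent $1$ can keep part of her bundle, and \eqref{eq:exchange} says more.

\begin{theorem}\label{thm:large}
Let $\kappa>0$, and suppose that $B_i>0$ and $c_j\le B_i/\kappa$ for all $i\in N$ and $j\in M$.
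Then every Max-NSW allocation is $\alpha_\kappa$-EF1, where
\[
\alpha_\kappa=\frac{1}{1+(1+1/\sqrt\kappa)^2}\ \ge\ \frac12-\frac1{2\sqrt\kappa}.
\]
\end{theorem}

This implies the ratio $\frac12-5\kappa^{-1/4}$ of \cite{WLG}: that ratio is negative for $\kappa<1$, and $\frac12\kappa^{-1/2}\le5\kappa^{-1/4}$ for $\kappa\ge1$.

Ahead of the proof, we show that the error term $1/(2\sqrt\kappa)$ is asymptotically exact.
The instance modifies Example~4.3 of \cite{WLG} so that taking $s\ge1$ items forces agent $1$ to discard $s+1$.
It is not used in the proof of the theorem.

\begin{example}\label{ex:tight}
Let $\kappa\ge2$ be an integer and $r=1/\sqrt\kappa$.
There are two agents, each with budget $\kappa$, and two groups of identical items.
\begin{center}
\begin{tabular}{ccccc}
\toprule
group & number of items & cost & value to agent $1$ & value to agent $2$\\
\midrule
$M_1$ & $\kappa+1$ & $\kappa/(\kappa+1)$ & $1$ & $0$\\
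$M_2$ & $\kappa$ & $1$ & $2+2r$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
The allocation $(M_1,M_2)$ has NSW $\kappa^2+\kappa$, and it is the unique best allocation in which agent $1$ gets nothing from $M_2$.
If she gets $s\ge1$ items of $M_2$, she can afford at most $\lfloor(\kappa-s)(1+1/\kappa)\rfloor=\kappa-s$ items of $M_1$.
The NSW is then at most
\[
\bigl(\kappa+(1+2r)s\bigr)(\kappa-s)=\kappa^2+\kappa-(s-\sqrt\kappa)^2-2rs^2<\kappa^2+\kappa .
\]
So $(M_1,M_2)$ is the only Max-NSW allocation.
Agent $1$ can afford $M_2$, so this allocation is $\alpha$-EF1 only if
\[
\alpha\le\frac{\kappa+1}{(\kappa-1)(2+2r)}=\frac12-\frac1{2\sqrt\kappa}+O\Bigl(\frac1\kappa\Bigr).
\]
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Use the setup of Section~\ref{sec:setup}, and scale the costs and budgets so that $B_1=1$.
Put $r=1/\sqrt\kappa$, so that every item costs at most $r^2$.
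Since $v_1(X_1)=1\ge c(X_1)$, Observation~\ref{obs:order} orders $X_1$ so that $v_1(P)\ge c(P)$ for every prefix $P$.

Given $Y\subseteq T$, let $Z$ be the longest prefix of $X_1$ with $c(Z)\le1-c(Y)$.
Either $Z=X_1$ and $v_1(Z)=1$, or the next item does not fit and $v_1(Z)\ge c(Z)>1-c(Y)-r^2$.
In both cases,
\[
v_1(Z)+v_1(Y)\ \ge\ 1-r^2+v_1(Y)-c(Y).
\]
As $1-v_2(Y)\ge0$, inequality \eqref{eq:exchange} shows that Lemma~\ref{lem:key} applies with $w=v_1-c$ and $v=v_2$.
Hence some $g\in T$ satisfies
\[
v_1(T-g)=c(T-g)+w(T-g)\le1+(1+r)^2=v_1(X_1)/\alpha_\kappa .
\]
Finally, $\alpha_\kappa\ge(1-r)/2$ because $(1-r)\bigl(1+(1+r)^2\bigr)=2-r^2-r^3\le2$.
\end{proof}

\section{Discussion and Future Directions}

In our proofs the envied agent only loses items, so costs matter only to the envious agent.
Both theorems therefore hold, with the same proofs, when each agent has her own cost for each item, as in \cite{BKSS}.
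For Theorem~\ref{thm:large}, each agent's item costs must then be at most a $1/\kappa$ fraction of her own budget.

We have not determined the exact ratio for each fixed $\kappa$.
In particular, the warm-up Lemma~4.1 of \cite{WLG} gives $3/11$ for $\kappa\ge2$.
Our bound improves on this for $\kappa\ge5/2$, but not at $\kappa=2$, where $\alpha_2\approx0.255$.
It would be interesting to know whether the ratio $1/(2+2/\sqrt\kappa)$ holds for every $\kappa\ge1$.
This formula is consistent with Example~\ref{ex:tight}, equals $1/4$ at $\kappa=1$, and tends to $1/2$.

\appendix

\section{Sub-additive Valuations}\label{app:sub}

Call a nonnegative valuation $v$ \emph{sub-additive} if $v(S\cup S')\le v(S)+v(S')$ for all disjoint $S,S'$.
The following theorem, and the idea of cutting $T$ into two halves and one item, are from \cite{WLG}.
Here the cut is made in an arbitrary list of the items.

\begin{theorem}
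For sub-additive valuations, every Max-NSW allocation is PO and $\frac14$-EF1.
\end{theorem}

\begin{proof}
PO follows as in Section~\ref{sec:setup}.
Fix a nonempty $T\subseteq X_2$ with $c(T)\le B_1$, and write $u_i=v_i(X_i)$.
If $u_2=0$, then PO gives $v_1(Y)\le u_1$ for all $Y\subseteq T$, so assume $u_2>0$.

Order $T$ arbitrarily.
Let $P$ be the longest prefix other than $T$ with $v_2(X_2\setminus P)\ge u_2/2$, let $g$ be the next item, and let $Q$ be the set of items after $g$.
If $Q\ne\emptyset$, then $v_2(X_2\setminus(P+g))<u_2/2$, so $v_2(P+g)>u_2/2$ by sub-additivity.
If $Q=\emptyset$, then $X_2$ itself is disjoint from $Q$.
Thus, for each $Y\in\{P,Q\}$, agent $1$ can take $Y$ in place of $X_1$ while agent $2$ keeps a subset of $X_2$ worth at least $u_2/2$.
Definition~\ref{def:nsw} forces $v_1(Y)\le2u_1$, also when $u_1=0$.
Hence $v_1(T-g)\le v_1(P)+v_1(Q)\le4u_1$.
\end{proof}

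\end{document}
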